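# Coordinated walks as provers: Approximating Weisfeiler–Lehman, tree mover's and bisimulation distances takes quadratic time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Weisfeiler–Lehman (WL) distance, the tree mover's distance and the bisimulation metric compare nodes by recursively transporting their neighborhoods. The standard algorithms fill a table of all node pairs and take at least quadratic time. We show that, under the Strong Exponential Time Hypothesis, approximation does not remove this cost. First, for every fixed discount factor, the bisimulation distance of two states in a Markov chain with $m$ transitions cannot be computed to additive error $\varepsilon$ in time $\mathrm{poly}(1/\varepsilon)\,m^{2-\delta}$. Second, the depth-$k$ WL and tree mover's distances of two $n$-node cubic graphs cannot be approximated in time $\mathrm{poly}(k)\,n^{2-\delta}$, even within a factor $\mathrm{poly}(n)\,2^{k^{1-\delta}}$. Both statements hold for every $\delta>0$, and their exponents are tight. The proofs turn the optimal coupling of two random walks into the prover of an interactive proof.

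## 1 Introduction

Learning from graphs and Markov chains often requires a numerical measure of how alike two nodes are. Three widely used measures share one recursive definition: two nodes are close if their labels are close and their neighbors can be matched into close pairs. The WL distance [10] and the tree mover's distance (TMD) [12] refine the WL isomorphism test and control the stability of message passing networks. The bisimulation metric [13, 14] is used for state aggregation and representation learning in reinforcement learning.

These distances depend on when information is revealed. Suppose that $u$ moves to one of two states with equal probability, of which the first leads to label 0 and the second to label 1. Suppose that $v$ moves to a single state, which leads to a uniformly random label. The final labels have the same distribution. Yet the depth-2 WL distance is $1/2$, because the two walks must be coordinated one step at a time.

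The best coordination is found by dynamic programming over all pairs of nodes. This cost has motivated faster solvers [4, 5] and cheaper substitutes [6, 10]. It has remained open whether the distances themselves can be approximated in subquadratic time. There was reason for hope, since approximation does break the quadratic barrier for the earth mover's distance [3] and for edit distance [2].

We answer the question in the negative, assuming the Strong Exponential Time Hypothesis (SETH). Our contributions are:

- **Additive error.** No algorithm with polynomial dependence on $1/\varepsilon$ has a subquadratic exponent in the input size. This holds for every fixed discount factor, and for the WL distance at sublogarithmic depth (Theorem 1).
- **Relative error.** In subquadratic time, the approximation factor for the WL distance and for TMD must be essentially exponential in the depth (Theorem 2). The hard inputs are undirected cubic graphs that have one marked node and differ in two edges. At polylogarithmic depth the same conclusion holds for time $n^{3/2-\delta}$ (Theorem 3). The ordinary WL test already attains an exponential factor (Theorem 4).

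**Organization of the paper.** Section 2 defines the distances and the objects used in the reductions. Section 3 treats additive error and Section 4 treats relative error. Earlier work is discussed in Section 5, and Section 6 lists what remains open.

## 2 Notation and overview of techniques

Logarithms are to base 2. For a cost function $d$, let $W(d;\mu,\nu)$ be the minimum of $\mathbb E\,d(X,Y)$ over all couplings of the distributions $\mu$ and $\nu$. We use two standard facts.

- **(W1)** Let $d$ be a pseudometric. Let $\mu=\mu_0+c\mu_1$ and $\nu=\nu_0+c\nu_1$, where $\mu_1,\nu_1$ are distributions and $\mu_0$ can be transported to $\nu_0$ at zero cost. Then $W(d;\mu,\nu)=c\,W(d;\mu_1,\nu_1)$, by Kantorovich duality.
- **(W2)** If both distributions are uniform on one index set, and each diagonal entry of the cost matrix is smallest in its row, then the identity coupling is optimal.

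**The distances.** A labeled Markov chain has transition distributions $P_u$ and labels $f(u)\in\{0,1\}$. It is given by the list of its $m$ nonzero transition probabilities. For fixed rationals $\alpha\ge0$ and $\beta>0$, define the pseudometrics

$$D_0(u,v)=|f(u)-f(v)|,\qquad D_t(u,v)=\alpha|f(u)-f(v)|+\beta\,W(D_{t-1};P_u,P_v).\tag{1}$$

For $(\alpha,\beta)=(0,1)$, the depth-$k$ *WL distance* between initial distributions $\mu,\nu$ is $W(D_k;\mu,\nu)$ [10, 11]. For $(\alpha,\beta)=(1,\gamma)$ with $\gamma<1$, the limit $D_\infty$ is the *bisimulation metric* with discount $\gamma$ and reward $f$.

On a cubic graph, $P_u$ stays at $u$ with a fixed rational probability $q\in[0,1)$ and otherwise moves to a uniform neighbor. For cubic graphs $G,G'$ with $n$ nodes each, apply (1) to their disjoint union and put

$$\mathrm{dist}_k(G,G')=W(D_k;\mathrm{unif}_G,\mathrm{unif}_{G'}).$$

For $(\alpha,\beta)=(0,1)$ this is the WL distance of the graphs. For $q=0$ and $(\alpha,\beta)=(1,3\omega)$, the number $n\cdot\mathrm{dist}_k$ is the *TMD* of depth $k+1$ with weight $\omega$ [12]. The blank trees of [12] never occur, because all compared multisets have equal sizes.

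**The hypothesis.** SETH [15] states that there is no $\delta>0$ such that, for every $w$, satisfiability of $w$-CNF formulas on $N$ variables can be decided in time $O(2^{(1-\delta)N})$. We allow randomized algorithms and reduce their error by repetition.

Call a CNF formula *$C$-sparse* if each clause has at most $C$ literals and each variable occurs in at most $C$ clauses. The sparsification lemma [15, 16] states that for all $w$ and $\eta>0$ there is a $C$ with the following property. Every $w$-CNF formula can be written, in time $2^{\eta N}\mathrm{poly}(N)$, as a disjunction of at most $2^{\eta N}$ $C$-sparse formulas on the same variables. To refute SETH, it therefore suffices to decide $C$-sparse formulas in time $O(2^{(1-\delta)N})$ with $\delta>0$ independent of $C$. Hidden constants below may depend on $C$.

**Programs.** A *program* of depth $k$ has layers of states $S_0,\dots,S_k$, where $S_0=\{s_0,s_1\}$. In step $t$, a walk reads a uniform string of $b_t\ge1$ bits. Its next state is a function of its current state and that string. The size $|M|$ of a program $M$ counts its states and its (state, string) pairs.

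We run one walk from $s_0$ and one from $s_1$. A *strategy* chooses, for each pair of current states, a coupling of the next two strings. A *shift strategy* uses only couplings $(x,x\oplus z)$, where $x$ is uniform and $z$ depends on the pair of states. We need two kinds of objective.

- In a *bit program*, $S_k=\{0,1\}$. We write $\lambda(M)$ for the least probability that the walks end in different states.
- In a *labeled program*, each state $s$ has a label $\phi(s)\in\{0,1\}^L$, where $L$ is a power of two. Let $\mathrm{ham}\in[0,1]$ be the normalized Hamming distance of labels. We write $\mathrm{val}(M)$ for the least value of $\sum_{t=0}^k2^{-t-1}\,\mathbb E\,\mathrm{ham}(X_t,Y_t)$, where $X_t,Y_t$ are the two walks.

Let $\lambda^\oplus\ge\lambda$ and $\mathrm{val}^\oplus\ge\mathrm{val}$ be the minima over shift strategies. By backward induction, the optimal cost from a pair of states in one layer satisfies

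$$d(s,s')=W(d;P_s,P_{s'})\qquad\text{and}\qquad d(s,s')=\tfrac12\mathrm{ham}(s,s')+\tfrac12W(d;P_s,P_{s'})\tag{2}$$

for bit programs and labeled programs, respectively. On the last layer the costs are $\mathbb 1[s\ne s']$ and $\frac12\mathrm{ham}(s,s')$. In both cases $d\le1$.

**Objective.** We want to encode a formula on $N$ variables in a program of size $2^{N/2+o(N)}$. A strategy cannot steer either walk toward a satisfying assignment, since the law of each walk is fixed. It does control the XOR of the two strings, and we read this XOR as a message from a prover. A string that only one walk remembers is a random challenge, which the prover cannot bias. Each walk remembers half of the challenges, and this halves the exponent.

## 3 Coordinated walks as provers

### 3.1 Labels and tests

We first show that labels on all layers can be replaced by a single final bit. The new walk stops at a random layer, samples a coordinate of its label, and records the result as a position on a line. The positions are spaced so that the two walks do best to stop together and sample the same coordinate.

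**Lemma 1.** *Let $M$ be a labeled program of depth $k$, and let $Z$ be the least power of two with $Z\ge2(k+2)L$. There is a bit program $M'$ of depth $2k+3$ and size $|M|\,\mathrm{poly}(k,L)$, constructible in time near-linear in that bound, such that*

$$\lambda(M')=\mathrm{val}(M)/Z,\qquad \lambda^\oplus(M')\le\mathrm{val}^\oplus(M)/Z.$$

**Proof:** For each $t=0,\dots,k$, the program $M'$ has two steps.

1. A state $s\in S_t$ reads a bit and becomes $(s,\text{stop})$ or $(s,\text{go})$.
2. The state $(s,\text{stop})$ reads $i\in\{0,\dots,L-1\}$ and moves to the *position* $2((t+1)L+i)+\phi_i(s)$. The state $(s,\text{go})$ makes the next move of $M$, or moves to position 0 if $t=k$.

Positions stay unchanged until the last step. There, position $\theta$ reads a uniform $U\in\{0,\dots,Z-1\}$ and outputs $\mathbb 1[U<\theta]$. All states of a layer read the same number of bits and ignore those they do not need.

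Let $e$ be $Z$ times the optimal cost in $M'$. On positions, $e(\theta,\theta')=|\theta-\theta'|$, which is attained by using the same $U$. Hence $e\ge1$ for two states from which no common position is reachable.

We show by backward induction that $e(s,s')=d(s,s')$ for $s,s'\in S_t$. If both states have stopped, equal indices cost $|\phi_i(s)-\phi_i(s')|\le1$ and different indices cost at least 1. By (W2), their cost is $\mathrm{ham}(s,s')$. If both go on, their cost is $W(d;P_s,P_{s'})\le1$, or 0 when $t=k$. If exactly one has stopped, their cost is at least 1. Applying (W2) to the stop bit gives the second recursion in (2).

For the claim on shift strategies, use the optimal shifts of $M$ for its own moves and the zero shift elsewhere. ∎

Next we show that a Hamming distance can evaluate any test on two short strings, one held by each walk.

**Lemma 2.** *For every $T:\{0,1\}^\ell\times\{0,1\}^\ell\to\{0,1\}$ there are maps $\phi,\psi$ from $\{0,1\}^\ell$ to binary vectors of length $2^{\ell+1}$ such that*

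$$\mathrm{ham}(\phi(x),\psi(y))=c_\ell+2^{-\ell}\,T(x,y),\qquad c_\ell=\tfrac12(1-2^{-\ell}).$$

**Proof:** Index the coordinates by $\{0,1\}^\ell\times\{0,1\}$. Let $\phi(x)$ have a single 1, at $(x,0)$. Let $\psi(y)$ have a 1 at $(x',T(x',y))$ for each $x'$. The vectors have weights 1 and $2^\ell$ and inner product $1-T(x,y)$. They therefore differ in $2^\ell-1+2T(x,y)$ coordinates. ∎

### 3.2 Running the sum-check protocol

We now let the walks run the sum-check protocol of Lund, Fortnow, Karloff and Nisan [18]. The challenges must take only $N+o(N)$ bits in total, while each message must take $o(N)$ bits. Sparsity makes both possible if we accept a soundness error of $1/2$ per round.

**Arithmetization.** Let $F$ be a $C$-sparse formula, with $N$ large, and put $h=\lfloor\frac12\log N\rfloor$. Split the variables into an even number $J\le N/h+2$ of blocks of $h$ bits, padding with unused variables. Let $\#F$ be the number of satisfying assignments after padding. Fix a prime $p$ with $N<p\le N^2$, and identify the assignments of a block with $H=\{0,\dots,2^h-1\}\subset\mathbb F_p$.

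For a clause $c$ and a block $j$ that it meets, let $\chi_{c,j}(X_j)$ be the polynomial of degree less than $2^h$ with the following values on $H$. It is 1 if the block falsifies all literals of $c$ in that block, and 0 otherwise. Let $A_c$ be the product of these polynomials over $j\le J/2$, and let $B_c$ be their product over $j>J/2$. Then

$$\Phi(X_1,\dots,X_J)=\prod_c(1-A_cB_c)\qquad\text{satisfies}\qquad\sum_{x\in H^J}\Phi(x)\equiv\#F\pmod p.$$

A block meets at most $Ch$ clauses, so $\Phi$ has degree at most $\Delta=Ch2^h$ in each variable.

A *challenge* is a string of $\sigma=\lceil\log 2\Delta\rceil=h+O(\log h)$ bits. We view it as an element of $\mathbb F_p$, which is possible since $2^\sigma<p$. A *message* is a string of $b=(\Delta+1)\lceil\log p\rceil=O(\sqrt N\log^2N)$ bits. We decode it, coefficient by coefficient modulo $p$, as a polynomial of degree at most $\Delta$.

Finally, divide the clauses into $I=\lceil\sqrt N\rceil$ groups of $O(\sqrt N)$ clauses each, and put $R=J+I$. The walks from $s_0$ and $s_1$ are called *left* and *right*, and they use disjoint sets of states.

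> **Algorithm 1.** The moves of one walk.
>
> For $j=1,\dots,R$:
> 1. Read $b$ bits, the walk's *share* of message $j$. Keep only the shares of rounds $j-1$ and $j$, and that of round $J$ once it has been read.
> 2. Read $\sigma$ bits. The left walk stores them as $r_j$ if $j\le J/2$. The right walk stores them as $r_j$ if $J/2<j\le J$. Otherwise they are discarded.

Let $g_j$ be the polynomial encoded by the XOR of the two shares of round $j$. Put $\pi_0=1$ and $\pi_i=g_{J+i}(0)$ for $1\le i\le I$. The tests are as follows.

- Round 1 tests $\sum_{x\in H}g_1(x)=0$.
- Round $j$, for $2\le j\le J$, tests $\sum_{x\in H}g_j(x)=g_{j-1}(r_{j-1})$.
- Round $J+i$ tests $\pi_i=\pi_{i-1}\prod_{c\in\text{group }i}(1-A_c(r)B_c(r))$, where $r=(r_1,\dots,r_J)$.
- Round $R$ also tests $\pi_I=g_J(r_J)$.

After round $J$, the left state determines every $A_c(r)$ and the right state determines every $B_c(r)$. The outcome of a round therefore depends only on a short *summary* of each state. It consists of the retained shares, the latest stored challenge and, in round $J+i$, the walk's values $A_c(r)$ or $B_c(r)$ for group $i$. Pad all summaries to a common length $\ell=O(\sqrt N\log^2N)$.

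Let $T_j=1$ if a test of round $j$ fails, and $T_j=0$ otherwise. Label layer $2j-1$ by applying Lemma 2 to $T_j$, using $\phi$ on left summaries and $\psi$ on right summaries. All other labels are zero. Call the resulting labeled program $M_{F,p}$.

**Lemma 3.** *In time $2^{N/2+o(N)}$ one can construct a bit program $M$ of depth $O(N/\log N)$, and numbers $\tau\in(0,1]$ and $\varepsilon\ge2^{-O(N/\log N)}$, such that:*

1. *if $p$ divides $\#F$, then $\lambda^\oplus(M)\le\tau$;*
2. *otherwise, $\lambda(M)\ge\tau+\varepsilon$.*

**Proof:** A state of $M_{F,p}$ is described by its layer, its side, and at most

$$\sigma J/2+3b=N/2+O(N\log\log N/\log N)$$

further bits. Its transitions and its label can be computed in time $2^{O(\ell)}$. So $M_{F,p}$ can be built in time $2^{N/2+o(N)}$. By Lemma 2, the cost of any strategy is

$$\tau_0+2^{-\ell}\sum_{j=1}^R4^{-j}\Pr[T_j=1],\qquad\text{where }\tau_0=c_\ell\sum_{j=1}^R4^{-j}.\tag{3}$$

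For $j\le J$ define

$$g_j^*(X)=\sum_{x\in H^{J-j}}\Phi(r_1,\dots,r_{j-1},X,x).$$

These polynomials have degree at most $\Delta$. In $\mathbb F_p$ they satisfy $\sum_Hg_1^*=\#F$, $\sum_Hg_j^*=g_{j-1}^*(r_{j-1})$ for $j\ge2$, and $g_J^*(r_J)=\Phi(r)$.

*Case 1.* The pair of current states determines all earlier challenges. A shift strategy can therefore choose an encoding of $g_j^*$ as its shift in round $j\le J$. In round $J+i$ it encodes the true product over the first $i$ groups. Every test passes, so $\mathrm{val}^\oplus(M_{F,p})\le\tau_0$.

*Case 2.* Fix any strategy. For $1\le j\le J$, let $E_j$ be the event that a test in rounds $1,\dots,j$ fails or that $g_j(r_j)\ne g_j^*(r_j)$. Let $E_0$ be the sure event.

Condition on a joint history that satisfies $E_{j-1}$ and includes the shares of round $j$. If a test has failed, then $E_j$ holds. Otherwise $\sum_Hg_j\ne\sum_Hg_j^*$. For $j=1$ this is because $\#F\not\equiv0$, and for $j>1$ it follows from $E_{j-1}$. Thus $g_j-g_j^*$ is nonzero and has at most $\Delta$ roots.

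Every coupling has uniform marginals, so under this conditioning $r_j$ is uniform on $2^\sigma\ge2\Delta$ field elements. Hence $\Pr[E_j\mid E_{j-1}]\ge1/2$, and $\Pr[E_J]\ge2^{-J}$.

If all tests pass, then $g_J(r_J)=\pi_I=\Phi(r)=g_J^*(r_J)$. So on $E_J$ some test fails, and (3) gives

$$\mathrm{val}(M_{F,p})\ge\tau_0+2^{-\ell-2R-J}.$$

Apply Lemma 1, where $Z=2^{O(\ell)}$, and set $\tau=\tau_0/Z$ and $\varepsilon=2^{-\ell-2R-J}/Z$. The stated bounds follow because $\ell$, $R$ and $J$ are all $O(N/\log N)$. ∎

Since $\#F<2^{2N}$, the formula is satisfiable exactly when one of the first $2N$ primes above $N$ fails to divide $\#F$. For large $N$ these primes are at most $N^2$. Deciding $2N$ instances of Lemma 3 therefore decides $F$.

**Theorem 1.** *Assume SETH, and fix $\delta\in(0,1)$ and a rational $\gamma\in(0,1)$. Given two states of a Markov chain with 0/1 labels and $m$ transitions, no algorithm computes, to additive error $\varepsilon$,*

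1. *their bisimulation distance with discount $\gamma$ in time $\mathrm{poly}(1/\varepsilon)\,m^{2-\delta}$, or*
2. *their depth-$k$ WL distance in time $2^{O(k)}\,\mathrm{poly}(1/\varepsilon)\,m^{2-\delta}$.*

**Proof:** Let $M$ be the program of Lemma 3, with depth $k$ and gap $\varepsilon_0$. View it as a Markov chain in which both final states move to a new absorbing state. Give the final state 1 the label 1 and every other state the label 0.

By (1) and (2), the depth-$k$ WL distance of $s_0$ and $s_1$ is $\lambda(M)$, and their bisimulation distance is $\gamma^k\lambda(M)$. Accuracy $\varepsilon=\gamma^k\varepsilon_0/3$ separates the two cases of Lemma 3 for either distance.

Here $m\le2^{N/2+o(N)}$, while $2^k$ and $1/\varepsilon$ are $2^{o(N)}$. Either algorithm would thus decide $F$ in time $2^{(1-\delta/2)N+o(N)}$ for every $C$, contradicting SETH. ∎

### Discussion

The exponent 2 is tight. One iteration of (1) solves a transport problem with $\deg(u)\deg(v)$ variables for each pair $(u,v)$, and these sizes sum to $m^2$. With almost-linear minimum cost flow [9], an iteration takes time $m^{2+o(1)}$ times a polynomial in the bit precision. For fixed $\gamma$, $O(\log(1/\varepsilon))$ iterations suffice.

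The hard instance has a single action and a single rewarded state, and only one distance is requested. A simulator for the chain can be implemented from its description. The theorem therefore also bounds the running time of methods that learn the metric from sampled transitions.

## 4 Relative error on undirected graphs

We say that an estimate is *within a factor* $A$ of $x$ if it lies in $[x/A,Ax]$. Throughout this section the parameters $\alpha,\beta,q$ are arbitrary and fixed, so each statement covers both the WL distance and TMD.

### 4.1 From programs to cubic graphs

Two difficulties arise on undirected graphs. Walks can move backwards, and $\mathrm{dist}_k$ averages over all starting nodes. We handle both by making the graphs differ only at the boundary of the $k$-hop neighborhood of the marked node.

**Lemma 4.** *Let $M$ be a bit program of depth $k_0$. There are simple cubic graphs $G,G'$ on $n=O(|M|\log|M|)$ nodes, a depth $k=O(k_0\log^2|M|)$ and a rational $\kappa>0$ such that*

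$$\kappa\,\lambda(M)\le\mathrm{dist}_k(G,G')\le\kappa\,\lambda^\oplus(M).$$

*They can be computed in time $\tilde O(|M|)+\mathrm{poly}(k)$. Each graph has exactly one node with label 1, and $G'$ arises from $G$ by replacing two edges.*

**Proof:** Let $M'$ be the program that reads each string of $M$ one bit at a time. It has at most $2|M|$ transitions. Coupling the bits successively gives a coupling of the strings, and a shift can be applied bit by bit. Hence $\lambda(M)\le\lambda(M')\le\lambda^\oplus(M)$. Let $d$ be the optimal cost in $M'$.

*Construction.* Add two *roots* $\rho_0,\rho_1$ before the first layer, and give $\rho_i$ two transitions to $s_i$. Put $a=\lceil\log(2|M|+4)\rceil$.

For each state with $e\ge1$ entering transitions, take a complete binary tree of height $a$ and keep $e$ leaves and their ancestors. Join the top of this tree to the state. Replace each entering transition by an edge from its source to its own leaf.

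The result is a simple graph of maximum degree 3, with layers $0,\dots,k$. The roots form layer 0 and the two final states form layer $k$. All nodes of a layer $i<k$ have the same number $f_i\in\{1,2\}$ of neighbors in layer $i+1$, which we call *forward* neighbors.

For each unit of missing degree at a node, attach a new copy of $K_4$ with one subdivided edge, by an edge to its subdividing node. Mark the final state 1 with label 1 and give all other nodes label 0. This cubic graph is $G$. To obtain $G'$, exchange one forward neighbor of $\rho_0$ with one of $\rho_1$.

*Blank nodes.* Call a node *$t$-blank* if it is more than $t$ hops from the marked node of its graph. Induction on (1) shows that $D_t=0$ between any two $t$-blank nodes. A node of layer $i$ is at least $k-i$ hops from the marked node. In particular, the roots are $t$-blank for all $t<k$.

*Nodes other than the roots.* We claim that the copies in $G$ and $G'$ of any such node have $D_t=0$ for all $t\le k$. They have the same label. They also have the same neighbors, except that one root may be replaced by the other. Since roots are $(t-1)$-blank, the claim follows by induction on $t$.

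*Nodes of one layer.* Let $x,y$ lie in layer $i<k$, in either graph, and put $t=k-i$. Both have label 0. Each of $P_x,P_y$ puts mass $f_i(1-q)/3$ on forward neighbors and the rest on $(t-1)$-blank nodes. By (W1),

$$D_t(x,y)=\frac{\beta f_i(1-q)}{3}\;W(D_{t-1};P_x^+,P_y^+),$$

where $P_x^+$ is uniform on the forward neighbors of $x$.

Up to the displayed factor, this is the recursion for $d$, with each tree node standing for the state that it leads to. A root of $G$ leads only to $s_0$ or only to $s_1$, whereas a root of $G'$ leads to each with probability $1/2$. Every root of $G$ and every root of $G'$ are therefore at distance

$$D_k=\kappa_0\,\lambda(M')/2,\qquad\text{where }\kappa_0=\prod_{i<k}\frac{\beta f_i(1-q)}3.$$

Finally, apply (W1) to the two uniform distributions. All nodes except the roots cancel, and the roots have mass $2/n$. Thus $\mathrm{dist}_k(G,G')=\kappa\lambda(M')$ with $\kappa=\kappa_0/n$. ∎

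Positive weights that depend on the level, which TMD allows, change only the value of $\kappa$.

### 4.2 Amplifying the gap

A bit program has two initial and two final states, so copies of it can be placed in series. This multiplies their costs while only adding their sizes.

**Lemma 5.** *Fix $\delta\in(0,1)$. Let $\mathcal A$ approximate $\mathrm{dist}_k$ on $n$-node cubic graphs within a factor $\mathrm{poly}(n)\,2^{k^{1-\delta}}$. Let $M$ be a bit program of depth $O(N)$ and size $2^{O(N)}$. Let $\tau>0$ and $2^{-O(N)}\le\eta\le1$, and put $r=\lceil(N^4/\eta)^{1/\delta}\rceil$. For large $N$, one call to $\mathcal A$ with $n=O(r|M|N)$ and $k=O(rN^3)$ distinguishes $\lambda^\oplus(M)\le\tau$ from $\lambda(M)\ge(1+\eta)\tau$.*

**Proof:** Let $M^r$ consist of $r$ copies of $M$, where the final states of each copy are the initial states of the next. On the last layer of the first copy, the optimal cost is $\lambda(M^{r-1})\,\mathbb 1[s\ne s']$. The first recursion in (2) is homogeneous, so $\lambda(M^r)=\lambda(M)^r$ by induction. The same argument gives $\lambda^\oplus(M^r)=\lambda^\oplus(M)^r$.

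Apply Lemma 4 to $M^r$. Since $\log(r|M|)=O(N)$, the parameters $n$ and $k$ are as stated. The distance is at most $\kappa\tau^r$ in the first case and at least $(1+\eta)^r\kappa\tau^r$ in the second. The logarithm of this gap is at least

$$\eta r\ge N^4r^{1-\delta}.$$

The logarithm of the approximation factor is $O(N)+k^{1-\delta}=O(N^3r^{1-\delta})$. For large $N$ the gap exceeds the square of that factor. ∎

**Theorem 2.** *Assume SETH and fix $\delta\in(0,1)$. No algorithm running in time $\mathrm{poly}(k)\,n^{2-\delta}$ approximates $\mathrm{dist}_k$ on $n$-node cubic graphs with 0/1 labels within a factor $\mathrm{poly}(n)\,2^{k^{1-\delta}}$.*

**Proof:** Apply Lemma 5 to the programs of Lemma 3. Since $\tau\le1$, we may take $\eta=\varepsilon$. Then $r$, $k$ and the bit length of $\kappa\tau^r$ are $2^{o(N)}$, and $n\le2^{N/2+o(N)}$. The algorithm would decide $C$-sparse formulas in time $2^{(1-\delta/2)N+o(N)}$ for every $C$. ∎

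The theorem applies in particular to learned and randomized graph embeddings. If two graphs can be embedded and compared in time $\mathrm{poly}(k)\,n^{2-\delta}$, then the distortion with respect to TMD cannot be bounded by $\mathrm{poly}(n)\,2^{k^{1-\delta}}$. This holds for every target space and every comparison rule.

### 4.3 Polylogarithmic depth

The depth in Theorem 2 is $n^{o(1)}$. A second construction has a much larger initial gap and needs only polylogarithmic depth, at the price of a smaller exponent. The coupling chooses one third of the assignment by a shift. The other two thirds are enumerated by a tree of gadgets that take minima. The gadget is a weighted form of the classical OR construction for graph isomorphism (see [17]).

**Theorem 3.** *Assume SETH and fix $\delta\in(0,1/2)$. No algorithm running in time $O(n^{3/2-\delta})$ approximates $\mathrm{dist}_k$ on $n$-node cubic graphs with 0/1 labels within a factor $\mathrm{poly}(n)\,2^{k^{1-\delta}}$, even when $k\le(\log n)^{4+5/\delta}$.*

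**Proof:** Let $F$ be $C$-sparse. By adding unused variables and repeating clauses, assume that 3 divides $N$ and that the number $K=O(N)$ of clauses is a power of two. Write assignments as $(x,y,z)$, with $N/3$ bits in each part. Let $\mathrm{viol}(x,y,z)$ be the fraction of violated clauses. We build a labeled program from its last layer backwards. Labels that are not specified are zero.

*The last two layers.* There is a left state $u_x$ for each $x$ and a right state $v_y$ for each $y$. The state $u_x$ reads $z$ and moves to the left final state $(x,0,z)$. The state $v_y$ reads $z'$ and moves to the right final state $(0,y,z')$.

For each clause, apply Lemma 2 with $\ell=C$. The summaries are the restrictions of the two final vectors to the variables of the clause, and $T=1$ when their XOR violates it. Concatenate the $K$ labels. The two final states then have Hamming distance $c_C+2^{-C}\mathrm{viol}(x,y,z\oplus z')$. By (2),

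$$d(u_x,v_y)=\tfrac14\Big(c_C+2^{-C}\min_z\mathrm{viol}(x,y,z)\Big),$$

and the shift by a minimizing $z$ attains this value.

*Taking a minimum.* Let $(w_0^0,w_0^1)$ and $(w_1^0,w_1^1)$ be two pairs of states in one layer, with costs $d_0$ and $d_1$. The pairs may share states. Add three layers in front of them, in the following order.

1. For $i,c\in\{0,1\}$, a state $[i,c]$ has all label bits equal to $i$ and moves to $w_i^c$. By (2), $d([i,c],[i,c'])=\frac12d_i\,\mathbb 1[c\ne c']\le\frac12$. States with different $i$ have cost at least $\frac12$.
2. A state $\langle c_0,c_1\rangle$ reads a bit $i$ and moves to $[i,c_i]$. By (W2), the cost of $\langle c_0,c_1\rangle$ and $\langle c_0',c_1'\rangle$ is $\frac18\sum_id_i\,\mathbb 1[c_i\ne c_i']$.
3. A state $w^0$ reads a bit $c$ and moves to $\langle c,c\rangle$. A state $w^1$ reads a bit $c'$ and moves to $\langle c',1-c'\rangle$.

If $c=c'$, the successors of $w^0$ and $w^1$ differ only in coordinate 1. Otherwise they differ only in coordinate 0. Hence $d(w^0,w^1)=\min(d_0,d_1)/16$, and all couplings used are shifts.

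Combine the $2^{2N/3}$ pairs $(u_x,v_y)$ by a complete binary tree of these gadgets. The resulting program has size $O(2^{2N/3})$, depth $2N+1$ and label length $O(N)$. It satisfies

$$\mathrm{val}=\mathrm{val}^\oplus=\tfrac14\,16^{-2N/3}\Big(c_C+2^{-C}\min_{x,y,z}\mathrm{viol}(x,y,z)\Big).$$

The minimum is 0 if $F$ is satisfiable and at least $1/K$ otherwise.

Apply Lemma 1, and then Lemma 5 with $\eta=2^{-C}/K$. This gives $r=O(N^{5/\delta})$ and $k=O(N^{3+5/\delta})$, with $2^{2N/3}\le n\le2^{2N/3}\mathrm{poly}(N)$. For large $N$ the depth is within the stated bound. The algorithm would decide $F$ in time $2^{(1-2\delta/3)N}\mathrm{poly}(N)$, contradicting SETH. ∎

### 4.4 The WL test gives a matching factor

Color refinement decides whether the distance is zero [10, 12]. The following simple consequence shows that the exponent $1-\delta$ of $k$ in Theorems 2 and 3 cannot be raised above 1.

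**Theorem 4.** *On $n$-node cubic graphs with 0/1 labels, $\mathrm{dist}_k$ can be approximated within a factor $n\,2^{O(k)}$ in time $O(kn\log n)$.*

**Proof:** Consider the classes of the relation $D_t=0$. The class of $u$ is determined by the masses that $P_u$ gives to the classes of $D_{t-1}$, together with $f(u)$ if $\alpha>0$. One sort per level computes all classes. The distance is zero exactly when every class of $D_k$ has equally many nodes in both graphs. Output 0 in that case, and 1 otherwise.

All transition probabilities are multiples of $1/Q$ for a constant $Q$, and so are the entries of some optimal coupling in (1). By induction, every positive value of $D_t$ lies between $2^{-O(t)}$ and $2^{O(t)}$. Some optimal coupling of the two uniform distributions is a permutation. A positive distance therefore lies between $2^{-O(k)}/n$ and $2^{O(k)}$. ∎

## 5 Related work

**Computing the distances.** The algorithms in [10, 12, 14] evaluate recursions of the form (1) on all pairs. The interpretation of the WL distance through stepwise couplings of two walks is developed in [11]. Brugère, Wan and Wang [4] study discounted and regularized versions. Calo et al. [5] give Sinkhorn-type iterations for bisimulation metrics, which also operate on pairs of states. Theorem 1 shows that no solver with polynomial dependence on the accuracy can avoid a quadratic cost on sparse chains.

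**Substitutes and embeddings.** MICo [6] replaces the optimal coupling by the independent one, and [10] gives a cheaper lower bound on the WL distance. FSW-GNN [21] is a message passing network that is bi-Lipschitz with respect to TMD on graphs of bounded size. Theorems 2 and 3 limit the distortion of any such map that can be evaluated quickly.

**Lower bounds.** Chen, van Breugel and Worrell [7] show that computing bisimulation distances on Markov chains is in P and is P-hard, which does not determine the exponent. The closest result is due to Rohatgi [19]. He proves conditional quadratic lower bounds for computing the earth mover's distance exactly, and for finding a matching with relative error $n^{-\delta}$. Our bounds concern the value alone and tolerate very large errors. We know of no earlier quadratic lower bound of this kind for the three distances considered here.

**Proof systems in fine-grained complexity.** Splitting the variables of a formula between two lists goes back to Williams [22]. Abboud, Rubinstein and Williams [1] and Rubinstein [20] derive hardness of approximate closest pair problems from algebraic protocols. Chen et al. [8] encode interactive proofs by alternating maxima and averages, and obtain hardness for finding a closest pair of strings. The idea of simulating a prover by an optimization comes from this line of work. Those reductions rely on an outer search over all pairs in two lists. Here there is only one pair of objects and each walk has a prescribed law, so the entire computation must take place inside one coupling.

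## 6 Conclusions and future work

Under SETH, the exponent 2 of the all-pairs dynamic program is optimal for approximating bisimulation, WL and tree mover's distances. When the depth is part of the input, subquadratic algorithms cannot substantially improve on the approximation factor of the WL test.

Our results leave three regimes open. The hard chains are sparse, so we obtain no tight bound for dense chains. For large approximation factors at polylogarithmic depth, the exponent lies between $3/2$ and $2$. Finally, the depth in all our constructions grows with the input. Can TMD at a fixed depth be approximated within a constant factor in near-linear time on graphs of arbitrary degree?

## References

[1] A. Abboud, A. Rubinstein, R. Williams. Distributed PCP theorems for hardness of approximation in P. FOCS 2017.

[2] A. Andoni, N. S. Nosatzki. Edit distance in near-linear time: it's a constant factor. FOCS 2020.

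[3] L. Beretta, A. Rubinstein. Approximate earth mover's distance in truly-subquadratic time. STOC 2024.

[4] T. Brugère, Z. Wan, Y. Wang. Distances for Markov chains, and their differentiation. ALT 2024.

[5] S. Calo, A. Jonsson, G. Neu, L. Schwartz, J. Segovia-Aguas. Bisimulation metrics are optimal transport distances, and can be computed efficiently. NeurIPS 2024.

[6] P. S. Castro, T. Kastner, P. Panangaden, M. Rowland. MICo: Improved representations via sampling-based state similarity for Markov decision processes. NeurIPS 2021.

[7] D. Chen, F. van Breugel, J. Worrell. On the complexity of computing probabilistic bisimilarity. FoSSaCS 2012.

[8] L. Chen, S. Goldwasser, K. Lyu, G. Rothblum, A. Rubinstein. Fine-grained complexity meets IP = PSPACE. SODA 2019.

[9] L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva. Maximum flow and minimum-cost flow in almost-linear time. FOCS 2022.

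[10] S. Chen, S. Lim, F. Mémoli, Z. Wan, Y. Wang. Weisfeiler-Lehman meets Gromov-Wasserstein. ICML 2022.

[11] S. Chen, S. Lim, F. Mémoli, Z. Wan, Y. Wang. The Weisfeiler-Lehman distance: Reinterpretation and connection with GNNs. arXiv:2302.00713, 2023.

[12] C.-Y. Chuang, S. Jegelka. Tree mover's distance: Bridging graph metrics and stability of graph neural networks. NeurIPS 2022.

[13] J. Desharnais, V. Gupta, R. Jagadeesan, P. Panangaden. Metrics for labelled Markov processes. Theoretical Computer Science, 2004.

[14] N. Ferns, P. Panangaden, D. Precup. Metrics for finite Markov decision processes. UAI 2004.

[15] R. Impagliazzo, R. Paturi. On the complexity of k-SAT. Journal of Computer and System Sciences, 2001.

[16] R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? Journal of Computer and System Sciences, 2001.

[17] J. Köbler, U. Schöning, J. Torán. *The Graph Isomorphism Problem: Its Structural Complexity.* Birkhäuser, 1993.

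[18] C. Lund, L. Fortnow, H. Karloff, N. Nisan. Algebraic methods for interactive proof systems. Journal of the ACM, 1992.

[19] D. Rohatgi. Conditional hardness of earth mover distance. APPROX 2019.

[20] A. Rubinstein. Hardness of approximate nearest neighbor search. STOC 2018.

[21] Y. Sverdlov, Y. Davidson, N. Dym, T. Amir. FSW-GNN: A bi-Lipschitz WL-equivalent graph neural network. arXiv preprint, 2024.

[22] R. Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. Theoretical Computer Science, 2005.
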